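# The Statistical Price of Exact Truthfulness in Multi-Expert Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecasting competition selects one of $n$ experts on the basis of their predictions. It is truthful, in the sense of Witkowski et al. (2023), if honest reporting maximizes each expert's chance of winning, even when the expert believes that rival reports are correlated with the outcomes. No lower bound specific to truthful mechanisms was known, so it was open whether this requirement has any statistical cost. We prove that it does. To select an $\epsilon$-optimal expert with probability $1-\delta$, every truthful mechanism needs $\Omega(\epsilon^{-2}\log^2 n\,\log(1/\delta))$ events when $1/\mathrm{poly}(n)\le\delta\le1/4$. Without incentives, $O(\epsilon^{-2}\log(n/\delta))$ events suffice. A matching mechanism shows that our bound is tight in all three parameters in this range. We also prove that every truthful online selection mechanism has regret $\Omega(\min\{T,\sqrt T\log n\})$, which rules out the classical rate $\sqrt{T\log n}$. The additive structure in the proofs resembles that of the single-stage deferral loss of Mao, Mohri and Zhong (2024).

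## 1 Introduction

Forecasting tournaments and machine learning contests commonly reward only their best participant. A participant may then gain by distorting her predictions, since a forecast that succeeds when her rivals fail can be worth more than an accurate one. Randomized selection rules can remove this incentive entirely, but the known rules need much more data than simply choosing the best score.

Is the additional data necessary? Komiyama, Mehta and Mortazavi (2025) conjectured that exact truthfulness has a statistical cost, and noted that no lower bound was available. For a single prize, the optimal number of events was known only to lie between $\epsilon^{-2}\log(n/\delta)$, the rate without incentives, and $n\,\epsilon^{-2}\log(n/\delta)$.

We show that for $1/\mathrm{poly}(n)\le\delta\le1/4$, and $\epsilon$ below a constant, the answer is
$$\Theta\!\left(\frac{\log^2 n\,\log(1/\delta)}{\epsilon^2}\right).$$
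Truthfulness therefore has two costs. The factor $\log n$ is squared, and the confidence term multiplies it instead of being added to it. At $\delta=1/n$, the complexity rises from $\epsilon^{-2}\log n$ to $\epsilon^{-2}\log^3n$.

Our problem has an analogue in the analysis of regression with deferral by Mao, Mohri and Zhong (2024). They train a predictor, indexed by $0$, jointly with a rule $\mathsf r$ that may defer to one of $n_e$ experts. They write
$$1_{\mathsf r=0}=\sum_{j=1}^{n_e}1_{\mathsf r\ne j}-(n_e-1)\tag{1}$$
and replace each indicator on the right by a surrogate. The resulting objective is additive in the predictor's loss and the experts' costs. The coefficient of the predictor's loss is non-negative and does not depend on the label. As a result, competing with the experts does not move the predictor's optimum.

A truthful competition needs this property for all participants at once. We first show that truthfulness forces additivity, and derive the lower bound from it (Section 3.1). We then construct a separate additive probability for each expert but one, who receives the remainder, to obtain a matching mechanism (Section 3.2). Section 4 gives the regret lower bound.

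**Previous related work.** Lichtendahl and Winkler (2007) analyzed misreporting in winner-take-all contests. Witkowski et al. (2023) introduced the notion of truthfulness used here, *incentive compatibility under belief independence*. They achieved it with the event lottery mechanism I-ELF, which builds on the competitive scoring rules of Kilgour and Gerchak (2004). Frongillo et al. (2021) proved that I-ELF needs $O(n\epsilon^{-2}\log(n/\delta))$ events, and that $\Omega(n\log n)$ events are necessary for a class of similar lotteries. Their lower bound for arbitrary mechanisms, $\Omega(\epsilon^{-2}\log n)$, does not use incentives.

Weaker requirements have also been studied. Multiplicative weights is approximately truthful and attains the non-strategic rate (Frongillo et al., 2021). Monroe et al. (2024) and Frongillo et al. (2026) study strategic behavior under the best-score rule. *Immutable-belief* truthfulness, the notion used by Frongillo et al. (2021), treats rival reports as constants. It is strictly weaker than the notion studied here, and our lower bounds do not apply to it.

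In online learning, Freeman et al. (2020) asked for a truthful no-regret mechanism for experts who care about all future rounds. Komiyama et al. (2025) gave one with regret $O(\sqrt{Tn}\log T)$ and conjectured a lower bound of order $\sqrt{Tn}$. To our knowledge, the best proved lower bound was the classical $\Omega(\sqrt{T\log n})$.

Several of our tools have precedents. Lemma 1 rests on the classical fact that one branch of a binary proper scoring rule determines the other (Savage, 1971). Lambert et al. (2015) derive additive forms for wagering mechanisms from further axioms. Our lower bound is related in spirit to the trade-off between accuracy and smoothness for soft-max functions (Epasto et al., 2020). Complex-analytic interpolation was used for sample complexity by Polyanskiy, Suresh and Wu (2017). Our mechanism adapts the use of imaginary noise to remove bias (Stefanski, 1989), and it balances its probabilities through a residual claimant (Green and Laffont, 1979).

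## 2 Preliminaries

**Forecasting competitions.** There are $n\ge2$ experts, indexed by $0,\dots,n-1$, and $m$ binary events. Expert $i$ reports $r_{it}\in[0,1]$ for the outcome $y_t\in\{0,1\}$ and has loss $\ell_{it}=(r_{it}-y_t)^2$. We write $R$ for the matrix of reports, $r_{-i,t}$ for the reports of the other experts on event $t$, and $\ell_t=(\ell_{it})_i$. A mechanism $M$ is a measurable map from $(R,y)$ to a distribution over experts. The winner $W$ equals $i$ with probability $M_i(R,y)$.

**Truthfulness.** A belief of expert $i$ is a product distribution $D=\bigotimes_tD_t$, where $D_t$ is any joint law of $(r_{-i,t},y_t)$. Her honest report is the vector $p$ with $p_t=\mathbb E_{D_t}[y_t]$. The mechanism is *truthful* if, for every $i$, every belief $D$ and every $r_i\in[0,1]^m$,
$$\mathbb E_D[M_i(p,R_{-i},y)]\ \ge\ \mathbb E_D[M_i(r_i,R_{-i},y)].$$
It is *strictly truthful* if the inequality is strict whenever $r_i\neq p$. This is Definition 9 of Witkowski et al. (2023). Our lower bounds assume only the weak inequality, and our mechanism satisfies the strict one.

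**Accuracy.** Suppose that the outcomes are independent with means $\theta_t$. The error of expert $i$ is $\mathcal E(i)=\frac1m\sum_t(r_{it}-\theta_t)^2$. She is *$\epsilon$-optimal* if $\mathcal E(i)\le\min_k\mathcal E(k)+\epsilon$. A truthful mechanism is *$(\epsilon,\delta)$-accurate* if, for all honest reports $R$ and all $\theta$, the winner is $\epsilon$-optimal with probability at least $1-\delta$. The *event complexity* $m^*(n,\epsilon,\delta)$ is the least $m$ for which a strictly truthful, $(\epsilon,\delta)$-accurate mechanism exists.

Logarithms are natural, $K=\log(1/\delta)$, and $\mathrm i$ is the imaginary unit. The symbols $c,C$ denote positive absolute constants that may change between lines.

## 3 Single-prize scenario

### 3.1 Lower bound

We begin by showing that, on each event, an expert's report and her rivals' reports must contribute additively to her chance of winning.

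**Lemma 1.** *Let $M$ be truthful. Fix an expert $i$, an event $t$ and beliefs $D_s$ for $s\ne t$, and let $i$ report honestly on those events. Let $u(a,b,y)$ be her probability of winning when $(r_{it},r_{-i,t},y_t)=(a,b,y)$. Then there are functions $u_1,u_2$ such that, for all $a\in(0,1)$ and all $b,y$,*
$$u(a,b,y)=u_1(a,y)+u_2(b,y).$$

It follows that an honest expert gains nothing from being right when her rivals are wrong. We call expert $i$ *calibrated* under a law of $(R,y)$ if $r_{it}\in(0,1)$ and $\mathbb E[y_t\mid r_{it}]=r_{it}$ for all $t$.

**Lemma 2.** *Let $M$ be truthful. Let $P,P'$ be finitely supported laws of $(R,y)$, each independent across events, under which $i$ is calibrated. Suppose that, for every $t$, they give the same law to $(r_{it},y_t)$ and the same law to $(r_{-i,t},y_t)$. Then $\mathbb E_P[M_i]=\mathbb E_{P'}[M_i]$.*

**The hard distributions.** Fix $\Delta\in(0,1/8]$ and put $H=1/(2\Delta)$. For a hidden parameter $z\in[-1,1]$, define $P_z$ as follows.

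1. Each expert draws a *group* $g_i$, uniform on $\{-1,+1\}$, and a *skill* $v_i$, exponential with mean $1$.
2. Each event draws a sign $w_t\in\{-1,+1\}$ with mean $4\Delta z$, a uniform $U_t\in[0,1]$, and a uniform $\theta_t\in\{1/4,3/4\}$. All draws so far are independent.
3. The outcomes $y_t\sim\mathrm{Bernoulli}(\theta_t)$ are drawn independently.
4. Expert $i$ is *informed* on event $t$ if
$$U_t\le\frac{1+g_iw_t}{4}+\Delta v_i.$$
She reports $\theta_t$ if informed, and $1/2$ otherwise.

Given the groups and skills, the events are independent and every expert is calibrated. An expert with $v_i\le H$ is informed with probability
$$\mu_i=\tfrac14+\Delta(v_i+g_iz).\tag{2}$$

By Lemma 2, an expert's chance of winning depends on her group only through $\mu_i$. Among experts with a given $\mu_i$, the two groups occur in the ratio $e^{2z}$, except near the ends of the skill range. A mechanism that avoids these ends must therefore select group $+1$ with probability close to $e^z/(e^z+e^{-z})$.

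The data, however, reveal $z$ only through $m$ signs with bias $O(\Delta)$. The next lemma quantifies this conflict. Its second part uses the pole of the logistic function at $z=\mathrm i\pi/2$.

**Lemma 3.** *Let $M$ be a truthful mechanism on $m\ge0$ events, and let $\beta(z)=P_z(v_W\notin[2,H-2])$.*

1. *If $m\Delta^2\le10^{-4}$, then $\beta(1)+\beta(-1)\ge0.72$.*
2. *For every $m$, we have $\sup_{z\in[-1,1]}\beta(z)\ge\exp(-9-288\,m\Delta^2)$.*

The proofs of these lemmas are in Appendix A. The best of $n$ experts has skill about $\log n$, so a winner with skill below $2$ is suboptimal by order $\Delta\log n$. Taking $\Delta$ of order $\epsilon/\log n$ leads to our main result.

**Theorem 4.** *Let $n\ge2$, $0<\delta\le1/4$ and $\lambda=\log(e+n/K)$. Suppose that $0<\epsilon\le10^{-3}\lambda/\log(n/\delta)$. Then every truthful, $(\epsilon,\delta)$-accurate mechanism satisfies*
$$m\ \ge\ c\,\frac{\lambda^2\log(1/\delta)}{\epsilon^2}.$$

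The proof is in Appendix B. The mechanism need not be symmetric or smooth, and it may use the reports in any way, not only through their losses.

### 3.2 Upper bound

We treat expert $0$ as the default, like the predictor in (1), and construct a probability of selecting each expert $j\ge1$. This probability will be additive in three parts: the loss of $j$, the loss of $0$, and the remaining losses. The difficulty is that these separately constructed probabilities must leave the correct non-negative remainder for expert $0$.

We resolve this with complex weights. Let $\omega=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb E[\omega]=1$ and $\mathbb E[\omega^k]=0$ for $k\ge2$. Hence every $f$ holomorphic near the closed disc of radius $2$ satisfies
$$\mathbb E[f(\omega)]=f(0)+f'(0).\tag{3}$$
Weighting an event by $\omega$ thus makes a holomorphic function affine in the losses on that event.

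The softmax $S_j(\zeta)=e^{\zeta_j}/\sum_ke^{\zeta_k}$ has complex poles, which we avoid by clipping. Fix a smooth $\chi:\mathbb R\to[-1/10,1/10]$ with bounded first and second derivatives and with $\chi(b)=b$ for $|b|\le1/20$. Apply $\psi(a+\mathrm ib)=a+\mathrm i\chi(b)$ to each coordinate, and set $F=S\circ\psi$.

Let $\eta=c_0/\sqrt{mK}$ for a small absolute constant $c_0$. Fix $j\ge1$. For each event, independently draw a copy $\omega_t$ of $\omega$, a uniform $V_t\in[0,1]$, and a set $J_t$ uniformly from the three sets $\{j\}$, $\{0\}$ and $\{0,\dots,n-1\}\setminus\{0,j\}$. Define $\xi^j_t\in\mathbb C^n$ and $A_j\in\mathbb R$ by
$$(\xi^j_t)_k=-3\eta\,\omega_t\,1_{k\in J_t}\,1_{V_t\le\ell_{kt}},\qquad A_j=\operatorname{Re}\mathbb E\Big[F_j\Big(\sum_t\xi_t^j\Big)\Big].$$
Written in the form of (1), the mechanism is
$$M_j=(1-\delta/4)A_j\quad(j\ge1),\qquad M_0=\sum_{j=1}^{n-1}(1-M_j)-(n-2).\tag{4}$$

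**Theorem 5.** *For all $n\ge2$, $m\ge1$ and $0<\delta\le1/4$, equation (4) defines a strictly truthful mechanism. It is $(\epsilon,\delta)$-accurate whenever*
$$m\ \ge\ C\,\frac{\log^2(n/\delta)\,\log(1/\delta)}{\epsilon^2}.$$

The proof is in Appendix C. When $\delta\ge n^{-a}$, both $\lambda$ and $\log(n/\delta)$ are of order $\log n$, with constants depending on $a$. The two theorems then match.

**Corollary 6.** *For every $a>0$ there is $\epsilon_a>0$ such that, for $n^{-a}\le\delta\le1/4$ and $0<\epsilon\le\epsilon_a$,*
$$m^*(n,\epsilon,\delta)=\Theta\!\left(\frac{\log^2n\,\log(1/\delta)}{\epsilon^2}\right),$$
*with constants depending only on $a$.*

For smaller $\delta$, we do not determine the exact order. The results concern sample size only, and we do not study the cost of evaluating (4).

## 4 Online scenario

In round $t=1,\dots,T$, an online mechanism selects an expert $I_t$ using the reports and outcomes of earlier rounds. It then incurs that expert's loss. Its regret on a sequence of honest reports and outcomes is
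$$\mathbb E\Big[\sum_{t=1}^T\ell_{I_t,t}\Big]-\min_i\sum_{t=1}^T\ell_{it}.$$
We call the mechanism truthful if the rule that selects $I_t$ is a truthful mechanism on the first $t-1$ events, for every $t$. The online incentive compatibility of Komiyama et al. (2025) requires this after every history, so it implies our condition.

**Theorem 7.** *For all $n\ge2$ and $T\ge1$, every truthful online mechanism has regret at least $c\min\{T,\sqrt T\log n\}$ on some fixed sequence.*

The proof is in Appendix D. For $T\ge\log^2n$, truthfulness thus costs a factor of order at least $\sqrt{\log n}$ over the classical rate. The theorem concerns selecting an expert, not averaging forecasts. It does not prove the conjectured order $\sqrt{Tn}$ or determine the minimax regret.

## References

- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.
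- R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- R. Frongillo, R. Gomez, A. Thilagar and B. Waggoner. Efficient competitions and online learning with strategic forecasters. *EC*, 2021. arXiv:2102.08358.
- R. Frongillo, M. Hsu, M. Monroe and A. Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.
- J. Green and J.-J. Laffont. *Incentives in Public Decision-Making*. North-Holland, 1979.
- D. M. Kilgour and Y. Gerchak. Elicitation of probabilities using competitive scoring rules. *Decision Analysis*, 2004.
- J. Komiyama, N. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
- N. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. Reeves, Y. Shoham and D. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 2015.
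- K. Lichtendahl and R. Winkler. Probability elicitation, scoring rules, and competition among forecasters. *Management Science*, 2007.
- A. Mao, M. Mohri and Y. Zhong. Regression with multi-expert deferral. *ICML*, 2024.
- M. Monroe, A. Thilagar, M. Hsu and R. Frongillo. Hedging and approximate truthfulness in traditional forecasting competitions. arXiv:2409.19477, 2024.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics*, 1989.
- J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 2023. arXiv:2101.01816.

## Appendix A. Useful lemmas

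**Proof of Lemma 1.** Fix rival reports $b_0,b_1$, and write $f(a)=u(a,b_0,0)$ and $g(a)=u(a,b_1,1)$. Consider the belief $D_t$ with mass $p$ on $(b_1,1)$ and mass $1-p$ on $(b_0,0)$. By truthfulness, $a=p$ maximizes $(1-p)f(a)+pg(a)$.

For $0<a<a'<1$, applying this at $p=a$ and at $p=a'$ gives
$$\Big(\frac1{a'}-1\Big)\big(f(a)-f(a')\big)\le g(a')-g(a)\le\Big(\frac1a-1\Big)\big(f(a)-f(a')\big).$$
In particular, $f$ is non-increasing. The outer terms do not involve $b_1$. Thus, for any other choice $\tilde g=u(\cdot,\tilde b_1,1)$,
$$\big|(g-\tilde g)(a')-(g-\tilde g)(a)\big|\le\Big(\frac1a-\frac1{a'}\Big)\big(f(a)-f(a')\big).$$

Sum this over a partition of a compact subinterval of $(0,1)$. The decrements of $f$ total at most $1$, so the sum tends to zero with the mesh. Hence $g-\tilde g$ is constant on $(0,1)$.

The substitution $(a,y)\mapsto(1-a,1-y)$ gives the same conclusion for outcome $0$. For a fixed $b^\circ$, the difference $u(a,b,y)-u(a,b^\circ,y)$ therefore does not depend on $a$. Take this difference as $u_2(b,y)$, and take $u_1(a,y)=u(a,b^\circ,y)$. ∎

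**Proof of Lemma 2.** Changing one factor at a time preserves the hypotheses, so we may assume that $P$ and $P'$ differ only on event $t$. Condition on $(r_{is})_{s\ne t}$. The pairs $(r_{-i,s},y_s)$, for $s\neq t$, remain independent of each other and of event $t$. Call their conditional laws $D_s$. By calibration, $r_{is}$ is the honest report for $D_s$.

By Lemma 1, the conditional probability that $i$ wins is
$$\mathbb E[u_1(r_{it},y_t)]+\mathbb E[u_2(r_{-i,t},y_t)].$$
Each term is the same under $P$ and $P'$. ∎

**Proof of Lemma 3.** Let $Q(z)=P_z(g_W=+1)$.

*Step 1: $Q$ is close to a logistic function.* Fix $z\in[-1,1]$, and put $a_i=v_i+g_iz$ and $I=[1,H-1]$. For $a\in I$ and either sign $g$, the skill $a-gz$ lies in $[0,H]$. By (2), the two corresponding types of expert $i$ give the same law to $(r_{it},y_t)$. Her type does not affect the law of $(r_{-i,t},y_t)$.

Apply Lemma 2 with the other experts' types fixed, and then average over those types. It follows that the probability that $i$ wins given $(g_i,a_i)=(g,a)$ is a function $\kappa_i(a)$ that does not depend on $g$. The pair $(g_i,a_i)$ has density $\frac12e^{-a+gz}$ for $a\in I$, so
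$$P_z(g_W=g,\ a_W\in I)=\frac{e^{gz}}2\sum_i\int_I\kappa_i(a)e^{-a}\,da.$$
On the event $a_W\in I$, the groups therefore win in the exact ratio $e^{2z}$. Since $v_W\in[2,H-2]$ implies $a_W\in I$,
$$\Big|Q(z)-\frac{e^z}{e^z+e^{-z}}\Big|\le P_z(a_W\notin I)\le\beta(z).\tag{5}$$

*Step 2: $Q$ is a polynomial.* Given $w=(w_1,\dots,w_m)$, the law of all remaining variables is free of $z$. With $f(w)=P(g_W=+1\mid w)\in[0,1]$, we have
$$Q(z)=\sum_{w}f(w)\prod_{t=1}^m\frac{1+4\Delta zw_t}{2}.\tag{6}$$

*Step 3: proof of part 1.* Apply the Cauchy–Schwarz inequality to $f-\frac12$ under the uniform law of $w$. This gives
$$|Q(\pm1)-Q(0)|\le\tfrac12\sqrt{(1+16\Delta^2)^m-1}.$$
If $m\Delta^2\le10^{-4}$, then $Q(1)-Q(-1)\le0.041$. By (5),
$$\beta(1)+\beta(-1)\ge\tanh(1)-0.041\ge0.72.$$

*Step 4: proof of part 2.* For complex $s$, we have $\frac12(|1+s|+|1-s|)\le\sqrt{1+|s|^2}$. Thus (6) gives $|Q(z)|\le\exp(8m\Delta^2|z|^2)$ on all of $\mathbb C$.

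Let $\bar\beta=\sup_{[-1,1]}\beta$, and consider the entire function
$$G(z)=(e^z+e^{-z})Q(z)-e^z.$$
It has three properties:

- $|G|\le4\bar\beta$ on $[-1,1]$, by (5);
- $|G(\mathrm i\pi/2)|=1$;
- $|G(z)|\le3\exp(6+288m\Delta^2)$ for $|z|\le6$.

Let $\varrho>1$ solve $\varrho-1/\varrho=\pi$. The map $\zeta\mapsto(\zeta+1/\zeta)/2$ sends the unit circle onto $[-1,1]$ and sends $\mathrm i\varrho$ to $\mathrm i\pi/2$. It sends the circle $|\zeta|=\varrho^2$ into the disc of radius $1+\pi^2/2<6$.

Hadamard's three-circles theorem states that the logarithm of the maximum modulus of a holomorphic function on $|\zeta|=r$ is convex in $\log r$. Applying it to $G((\zeta+1/\zeta)/2)$ at the radii $1,\varrho,\varrho^2$ yields
$$1\le4\bar\beta\cdot3\exp(6+288m\Delta^2).$$
The claim follows because $12<e^3$. ∎

## Appendix B. Proof of Theorem 4

Since $\lambda\le\log(n/\delta)$, we have $\epsilon\le10^{-3}$.

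We first record the standard two-point bound. Let expert $0$ always report $0$, and let all others report $1$. Let the $\theta_t$ all equal $\frac12+\epsilon$, or all equal $\frac12-\epsilon$. The two kinds of expert differ in error by $2\epsilon$, so the winner identifies the case with probability at least $1-\delta$. By data processing for the binary relative entropy,
$$25m\epsilon^2\ge m\,\mathrm{kl}\big(\tfrac12+\epsilon,\tfrac12-\epsilon\big)\ge\mathrm{kl}(1-\delta,\delta)\ge K/4.$$
Therefore
$$m\ge K/(100\epsilon^2).\tag{7}$$

**Case I: $n/K<e^{10}$.** Here $\lambda\le11$, and (7) proves the theorem.

**Case II: $n/K\ge e^{10}$.** Set
$$h=\tfrac12\log(n/K),\qquad\Delta=32\epsilon/h.$$
Then $h\ge5$, $h\ge\lambda/3$ and $\Delta\le1/8$. Also, $H=h/(64\epsilon)$ is at least $h+2$ and at least $5\log(n/\delta)$. Fix $z\in[-1,1]$ and consider three exceptional events under $P_z$.

1. *Some skill exceeds $H-2$.* This has probability at most $ne^{2-H}\le\delta/10$.

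2. *Some group has no member with skill at least $h+2$.* Since $n=Ke^{2h}$, this has probability at most
$$2\exp(-ne^{-h-2}/2)=2\exp(-Ke^{h-2}/2)\le2\delta^{10}\le\delta/10.$$

3. *For some $g\in\{-1,+1\}$, the count*
$$N_g=\#\Big\{t:\ 2\Delta<U_t-\frac{1+gw_t}4\le(h+2)\Delta\Big\}$$
*is at most $16\epsilon m$.* As $(h+2)\Delta\le1/2$, each $N_g$ is binomial with mean $mh\Delta=32\epsilon m$. By the Chernoff bound and (7), the probability is at most $2e^{-4\epsilon m}\le2\delta^{40}\le\delta/10$.

Suppose that none of these events occurs. Take an expert in group $g$ with skill below $2$, and a member of the same group with skill at least $h+2$. The second is informed whenever the first is, and on at least $N_g$ further events. Each uninformed report adds $1/(16m)$ to the error, and an informed report adds nothing. Their errors thus differ by more than $\epsilon$, so the first expert is not $\epsilon$-optimal.

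Applying accuracy conditionally on $(R,\theta)$ gives $\beta(z)\le1.3\,\delta$ for every $z$. In particular, $\beta(1)+\beta(-1)\le0.65$. The two parts of Lemma 3 now imply
$$m\Delta^2>10^{-4}\qquad\text{and}\qquad K\le10+288m\Delta^2.$$
Together they give $K\le(10^5+288)\,m\Delta^2$. Substituting $\Delta=32\epsilon/h$ and $h\ge\lambda/3$ proves the theorem. ∎

## Appendix C. Proof of Theorem 5

Fix $(R,y)$. Let $L=\sum_t\ell_t$ and $\pi=S(-\eta L)$. Since $K\ge1$, we have $\eta\le c_0$ and $\eta^2m\le c_0^2$. The constants $c,C$ below do not depend on $c_0$, once $c_0$ is small enough.

**Step 1: bounds on the softmax.** For $Z\in\mathbb C^n$, write $q=S(\operatorname{Re}Z)$ and $B_k=1_{|\operatorname{Im}Z_k|>1/40}$. Every $e^{\psi(Z_k)}$ has argument in $[-1/10,1/10]$, so
$$q_k\le|F_k(Z)|\le2q_k,\qquad|\arg F_k(Z)|\le1/5,\qquad\sum_kF_k(Z)=1.\tag{8}$$

On the polydisc $\|\zeta-\psi(Z)\|_\infty\le1/4$, the denominator of $S$ has real part at least $e^{-1/4}\cos(0.35)\sum_ke^{\operatorname{Re}Z_k}$. Hence $S$ is holomorphic there, with $|S_k|\le2q_k$ and
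$$|\partial_kS_j|=|S_j(1_{j=k}-S_k)|\le4q_j(1_{j=k}+q_k).\tag{9}$$

**Step 2: moment bounds.** Call $\xi=\omega x$ an *increment for event $t$* if $x$ is a real random vector independent of $\omega$, with $\|x\|_\infty\le3\eta$ and $\mathbb E[x]=-\eta\ell_t$. Both $\xi_t^j$ and $\xi_t^\circ=-\eta\omega_t\ell_t$ are increments.

Let $Z$ be a sum of independent increments, one for each event, with at most one event omitted. Put $X=\operatorname{Re}Z+\eta L$. Then $\|\mathbb E X\|_\infty\le\eta$ and $\mathbb E\operatorname{Im}Z=0$. Each increment is bounded by $6\eta$ in every coordinate, so Hoeffding's lemma and inequality give
$$\mathbb E\,e^{\langle\alpha,X\rangle}\le C\quad\text{for }\|\alpha\|_1\le8,\qquad\mathbb E[B_k]\le\rho^2:=2e^{-c/(\eta^2m)}=2\delta^{c/c_0^2}.$$
Because $\delta\le1/4$, choosing $c_0$ small makes $\rho/\delta$ smaller than any prescribed absolute constant.

We have $q_k/\pi_k=e^{X_k}/\sum_l\pi_le^{X_l}$, which is at most $e^{X_k-\langle\pi,X\rangle}$ by Jensen's inequality. Thus $\mathbb E[(q_k/\pi_k)^4]\le C$.

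Also $\mathbb E[\pi_k/q_k]=\sum_l\pi_l\,\mathbb E\,e^{X_l-X_k}\le C$, so $\mathbb E\log(q_k/\pi_k)\ge-C$. Hölder's and Jensen's inequalities now give, for all $j,k,l$,
$$\mathbb E[q_k]\le C\pi_k,\qquad\mathbb E[q_jq_kB_l]\le C\rho\,\pi_j\pi_k,\qquad\mathbb E[q_jq_k]\ge c\,\pi_j\pi_k.\tag{10}$$

**Step 3: the probabilities are valid.** Define $A_k^\circ=\operatorname{Re}\mathbb E[F_k(\sum_t\xi_t^\circ)]$ for $k=0,\dots,n-1$. By (8), $A^\circ$ is a probability vector and every $A_j$ is non-negative. We show that $A_j$ is close to $A_j^\circ$.

Fix $Z\in\mathbb C^n$ and let $\xi=\omega x$ be an increment for event $t$. Write $\psi(Z+\xi)=\psi(Z)+\xi+d$, where
$$d_k=\mathrm i\big[\chi(\operatorname{Im}Z_k+\operatorname{Im}\xi_k)-\chi(\operatorname{Im}Z_k)-\operatorname{Im}\xi_k\big].$$
Since $6\eta\le1/40$, we have $d_k=0$ when $B_k=0$. Taylor's formula and $\mathbb E\operatorname{Im}\xi_k=0$ give
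$$|d_k|\le C\eta B_k,\qquad|\mathbb E\,d_k|\le C\eta^2B_k.$$

For small $c_0$, all points below lie in the polydisc of Step 1, and
$$F_j(Z+\xi)=S_j(\psi(Z)+\xi)+\sum_kd_k\int_0^1\partial_kS_j(\psi(Z)+\xi+sd)\,ds.$$
By (3), applied conditionally on $x$, the first term has expectation $F_j(Z)-\eta\sum_k\partial_kS_j(\psi(Z))\,\ell_{kt}$. This value is the same for all increments for event $t$.

By (9) and the Schwarz lemma, each integrand differs from $\partial_kS_j(\psi(Z))$ by at most $C\eta q_j(1_{j=k}+q_k)$. The expectation of the second term therefore has modulus at most
$$C\eta^2\sum_kB_k\,q_j(1_{j=k}+q_k)=C\eta^2\sum_kq_jq_k(B_j+B_k).$$

Now replace $\xi_t^j$ by $\xi_t^\circ$ one event at a time, taking $Z$ to be the sum of the other increments. By (10), each replacement changes the expectation of $F_j$ by at most $C\eta^2\rho\,\pi_j$. For small $c_0$,
$$\sum_{j\ge1}|A_j-A_j^\circ|\le Cm\eta^2\rho\le\delta/4.\tag{11}$$
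Consequently $\sum_{j\ge1}M_j\le(1-\delta/4)(1+\delta/4)\le1$. Since $M_0=1-\sum_{j\ge1}M_j$, equation (4) defines a probability vector.

**Step 4: strict truthfulness.** Fix $j\ge1$ and an event $t$, and let $Z=\sum_{s\ne t}\xi^j_s$. With $\mathbf e_k$ the $k$th basis vector, define
$$\Gamma_{lk}=\operatorname{Re}\mathbb E\big[F_l(Z-3\eta\omega_t\mathbf e_k)-F_l(Z)\big].$$
These numbers depend only on the events other than $t$. Conditioning on $J_t$ gives
$$A_j=\tfrac13\Gamma_{jj}\,\ell_{jt}+\tfrac13\Gamma_{j0}\,\ell_{0t}+(\text{a term not involving }r_{jt}\text{ or }r_{0t}).\tag{12}$$

We claim that $\Gamma_{lk}>0$ for $l\ne k$. Condition on $Z$.

- If $B_k=0$, the clipping does not act on coordinate $k$. By (3), the conditional expectation is $3\eta F_l(Z)F_k(Z)$. By (8), its real part is at least $2\eta q_lq_k$.
- If $B_k=1$, the conditional expectation has modulus at most $C\eta q_lq_k$, by (9).

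Hence, by (10) and for small $c_0$,
$$\Gamma_{lk}\ge\eta\,\mathbb E[q_lq_k(2-CB_k)]\ge\eta\,\pi_l\pi_k(c-C\rho)>0.$$
In particular $\Gamma_{j0}>0$. Since $\sum_lF_l=1$, we also have $\Gamma_{jj}=-\sum_{l\ne j}\Gamma_{lj}<0$.

By (4) and (12), for every expert $i$, including $i=0$, and every event $t$,
$$M_i=a_{it}-b_{it}\,\ell_{it},$$
where $a_{it}$ does not involve $r_{it}$, and $b_{it}>0$ depends only on the other events. Under a product belief, $b_{it}$ is independent of $y_t$, so
$$\mathbb E[M_i]=\mathbb E[a_{it}]-\mathbb E[b_{it}]\big(p_t(1-p_t)+(r_{it}-p_t)^2\big).$$
Whatever the other coordinates of $r_i$, replacing $r_{it}\ne p_t$ by $p_t$ strictly increases this value. Correcting the coordinates one at a time proves strict truthfulness.

**Step 5: accuracy.** By (4) and (11), $\sum_{j\ge1}|M_j-A_j^\circ|\le\delta/2$. For any set of experts, either the set or its complement excludes $0$. Thus $M$ and $A^\circ$ differ by at most $\delta/2$ on every set. Moreover, $A_k^\circ\le C\pi_k$ by (8) and (10).

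Now draw $y$ with means $\theta$. Let $k^*$ minimize $\mathcal E$, and let $k$ be an expert who is not $\epsilon$-optimal. Then $L_k-L_{k^*}$ is a sum of $m$ independent terms in $[-1,1]$, with mean greater than $m\epsilon$. By Hoeffding's lemma,
$$\mathbb E_y[\pi_k]\le\mathbb E_y\,e^{-\eta(L_k-L_{k^*})}\le e^{-\eta m\epsilon+\eta^2m/2}.$$
The failure probability is therefore at most
$$\delta/2+Cn\exp\big(-c_0\epsilon\sqrt{m/K}\big).$$
This is at most $\delta$ once $m$ exceeds a sufficiently large absolute multiple of $K\log^2(n/\delta)/\epsilon^2$. ∎

## Appendix D. Proof of Theorem 7

It suffices to bound the expected regret under a distribution over sequences.

**Case I: $\log n<16$.** Let the outcomes be fair coins. Let expert $0$ report $0$ and all others report $1$. Every mechanism has expected loss $T/2$. Its expected regret is thus $\mathbb E|\sum_ty_t-T/2|\ge c\sqrt T$, which proves the claim.

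**Case II: $\log n\ge16$.** Draw $z$ uniformly from $\{-1,+1\}$, and draw $T$ events from $P_z$ with
$$\Delta=\min\Big\{\frac1{100\sqrt T},\ \frac1{4\log n}\Big\}.$$
Then $H\ge2\log n$.

Condition on $z$, the groups and the skills, and let $\mu_i$ be the probability that expert $i$ is informed. Her expected loss in each round is $\frac14-\frac{\mu_i}{16}$. The selection $I_t$ is conditionally independent of event $t$. The expected regret is therefore at least
$$\frac1{16}\sum_{t=1}^T\mathbb E\big[\max_i\mu_i-\mu_{I_t}\big].$$

Fix $t$. The rule that selects $I_t$ is truthful on $t-1$ events, and $(t-1)\Delta^2\le10^{-4}$. By part 1 of Lemma 3, $v_{I_t}\notin[2,H-2]$ with probability at least $0.36$.

Some skill exceeds $H-2$ with probability at most $e^2/n$. All skills are below $\frac12\log n$ with probability at most $e^{-\sqrt n}$. Hence, with probability at least $1/3$,
$$v_{I_t}<2\qquad\text{and}\qquad\tfrac12\log n\le\max_iv_i\le H-2.$$
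On this event, (2) gives
$$\max_i\mu_i-\mu_{I_t}\ge\Delta\big(\tfrac12\log n-4\big)\ge\tfrac14\Delta\log n.$$
The difference is non-negative otherwise. Summing over $t$, the expected regret is at least
$$\frac{T\Delta\log n}{192}\ \ge\ c\min\{T,\sqrt T\log n\}.\qquad\blacksquare$$
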